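\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\WFOMC}{WFOMC}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ifp}{ifp}
\newcommand{\pred}[1]{\mathtt{#1}}
\newcommand{\wt}{\mathrm{w}}
\newcommand{\wf}{\bar{\mathrm{w}}}
\newcommand{\dom}{\mathbf{D}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\us}{\mathbf{u}}
\newcommand{\as}{\mathbf{a}}
\newcommand{\Zp}{\pred{Z}}
\newcommand{\Rp}{\pred{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GapP}{\mathrm{GapP}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\SPP}{\mathrm{SPP}}
\newcommand{\IFP}{\mathrm{IFP}}
\newcommand{\More}{\mathsf{More}}
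\newcommand{\Match}{\mathsf{Match}}
\newcommand{\Lin}{\mathsf{Lin}}

\title{Skolemization of Generalized Quantifiers\\ for Weighted First-Order Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skolemization for weighted model counting turns a first-order sentence into a universal one that has the same count on every domain and under all evidence. We determine exactly which generalized quantifiers can be removed in this way. The criterion asks that the truth value of the quantifier be a signed count which, modulo each prime $p$, can be computed after all symmetries of order $p$ have been factored out. Whenever it holds, there is a polynomial-time modular Skolemization algorithm for fixed-point logic with that quantifier. The weights $1$ and $-1$ suffice for majority, for every polynomial-time test on cardinalities written in binary, and for the existence of a bijective Skolem function. In general, one further weight $1/N$ does everything that real weights can do. We also show, without complexity assumptions, that no weights can eliminate the Henkin quantifier or the solvability of linear equations over prime fields.
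\end{abstract}

\section{Introduction}

Weighted first-order model counting (WFOMC) adds up the weights of the models of a sentence over a finite domain. Exact inference in Markov logic networks and in probabilistic logic programs reduces to this task. Many model counters accept only universally quantified clauses. \citet{VMD14} proved that, for first-order logic, nothing is lost by this restriction. Using the weight $-1$, they remove all existential quantifiers in polynomial time. Their transformation preserves the count exactly and does not depend on the domain. It is also \emph{modular}: it stays correct when evidence is added afterwards.

Many models need more than $\exists$ and $\forall$, and later work has supplied further constructs one at a time. Constraints on the cardinality of a whole predicate are handled by interpolating between many counts \citep{Kuzelka21}. For two-variable sentences there are dedicated algorithms for connectivity axioms \citep{Kuang24} and for modulo counting quantifiers \citep{Sun26}. These methods do not give a Skolemization for a condition as simple as ``most friends of $x$ smoke'', and they do not tell us where Skolemization must stop.

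This paper gives a \emph{necessary and sufficient condition} for a generalized quantifier, of any arity, to have a modular Skolemization (Theorem~\ref{thm:main}). When the condition holds, we obtain all the guarantees listed above for arbitrary nestings of the quantifier with first-order quantifiers and fixed points. The output is an ordinary first-order CNF, without equality, order or cardinality constraints.

The characterization has three consequences. First, Skolemization extends far beyond first-order logic. It covers majority, equicardinality, primality and perfect matchings in bipartite graphs, as well as every polynomial-time property of connected graphs of bounded degree (Theorem~\ref{thm:examples}). Second, it identifies the weights that are needed. Irrational weights never help, while every new prime in the denominator does. Finally, some natural quantifiers, including one that is decidable in polynomial time, have no modular Skolemization at all (Theorem~\ref{thm:limits}).

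\section{Model Counting with Generalized Quantifiers}

We first fix the logic, the notion of Skolemization, and the counting classes used in our criterion.

\subsection{Background}

All logics are function-free, and all domains $\dom$ are finite nonempty sets of constants. A \emph{structure} $A$ assigns a truth value to every ground atom. We also write $A$ for its domain, and $[m]$ for $\{1,\dots,m\}$. An \emph{expansion} of $A$ interprets additional predicates on the same domain. Sentences may use equality, which carries no weight. A \emph{first-order CNF} is a conjunction of universally quantified clauses without equality.

Following \citet{Lindstrom66}, a \emph{quantifier} $Q$ is an isomorphism-closed class of structures over predicates $\Rp_1,\dots,\Rp_s$ of positive arity. We put $Q(A)=1$ for members and $Q(A)=0$ for other structures. The formula
\begin{align}
Q\,\xs_1;\dots;\xs_s\ \bigl(\phi_1(\xs_1,\ys),\dots,\phi_s(\xs_s,\ys)\bigr) \label{f:app}
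\end{align}
holds for a value of $\ys$ when the relations defined by the $\phi_i$ form a member of $Q$. We also allow $Q$ to range over $j$-tuples, in which case these relations are read on the domain $\dom^j$. For instance, $\exists$ is the class where the unary predicate $\Rp_1$ is nonempty, and $\More$ is the class where two unary predicates satisfy $|\Rp_1|>|\Rp_2|$.

The \emph{inflationary fixed point} $[\ifp_{\pred{P},\xs}\,\phi]$ is the limit of the stages $P_0=\emptyset$ and $P_{i+1}=P_i\cup\{\xs:\phi(P_i,\xs)\}$. We write $\IFP(Q)$ for first-order logic with $Q$ and these fixed points, nested freely and with parameters.

\subsection{Definitions}

Weight functions $\wt,\wf$ map predicates to real numbers. The weight of a structure has one factor $\wt(\pred{P})$ for each true ground atom of $\pred{P}$, and one factor $\wf(\pred{P})$ for each false one. The sum of these weights over the models of $\Delta$ on $\dom$ is $\WFOMC(\Delta,\dom,\wt,\wf)$. The following requirement is that of \citet{VMD14}.

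\begin{definition}[Modular Skolemization]\label{def:modular}
Let $\Delta'$ be a universal first-order sentence that may add predicates, but no constants, to the vocabulary of $\Delta$. Then $(\Delta',\wt',\wf')$ is a \emph{modular Skolemization} of $(\Delta,\wt,\wf)$ if
\[
\WFOMC(\Delta\land\phi,\dom,\wt,\wf)=\WFOMC(\Delta'\land\phi,\dom,\wt',\wf')
\]
for all domains $\dom$ and all sentences $\phi$ over the old predicates and the constants in $\dom$.
\end{definition}

\begin{definition}[Eliminability]
A quantifier $Q$ is \emph{eliminable} if the sentence $Q\,\xs_1;\dots;\xs_s\,(\Rp_1(\xs_1),\dots,\Rp_s(\xs_s))$, with all weights $1$, has a modular Skolemization.
\end{definition}

Our constructions leave the old weights alone. Given weights for its new predicates, we say that $\Delta'$ \emph{simulates} $\Delta$ if the following holds for every structure $A$ over the old predicates. The expansions of $A$ that satisfy $\Delta'$ have total weight $1$ if $A\models\Delta$ and total weight $0$ otherwise, where only new atoms are weighed. Simulation is transitive, and it implies the identity in Definition~\ref{def:modular} for every choice of old weights.

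In these terms, \citet{VMD14} show that every first-order sentence without equality is simulated by a first-order CNF, computable in polynomial time, whose new weights are $1$ and $-1$.

\subsection{Counting Classes}

The class $\GapP$ consists of the differences of two $\#\mathrm{P}$ functions. A language is in $\SPP$ if its characteristic function is in $\GapP$ \citep{FFK94}. In particular, $\SPP$ contains every polynomial-time language. For an integer $N\ge1$, let $\Gap_N$ consist of the functions $f(z)/N^{t(|z|)}$ with $f\in\GapP$ and $t$ a polynomial with natural coefficients. Their values lie in the ring $\ZZ[1/N]$, and $\Gap_1=\GapP$.

\section{Skolemization of Generalized Quantifiers}

\subsection{Motivation}

Consider the sentence
\begin{align}
\forall x,\ \pred{Smokes}(x)\Leftrightarrow \More\,y;y\ \bigl(\pred{Friends}(x,y)\land\pred{Smokes}(y),\ \pred{Friends}(x,y)\land\neg\pred{Smokes}(y)\bigr). \label{f:most}
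\end{align}
We could witness each comparison by an injection. The number of injections, however, varies from one model to the next, which distorts the count.

Unique witnesses do not exist. A unique witness is invariant under all automorphisms. Over unary predicates, it is then one of finitely many quantifier-free definable relations, and $\More$ would be first-order definable.

A third option is to guess a linear order and run a Turing machine along it. This works for every polynomial-time quantifier, but it multiplies the count by $|\dom|!$. That factor is harmless to a user who only wants ratios of counts. A Skolemization, in contrast, must return the count itself, using finitely many weights that are fixed before the domain is known. Whether this is possible turns out to depend on how the quantifier behaves on symmetric structures.

\subsection{Compressible Quantifiers}

Fix $k\ge3$, no smaller than the arities of $Q$. We record what a formula with $k$ variables can see of a structure.

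\begin{definition}[Sketch]
A \emph{sketch} is a finite nonempty set $X$ with a color for each element and an operation $x\mapsto x\sigma$ for each map $\sigma:[k]\to[k]$. The sketch $A^{(k)}$ of a structure $A$ has the $k$-tuples of $A$ as its elements. Its operations are $\as\sigma=(a_{\sigma(1)},\dots,a_{\sigma(k)})$. The color of $\as$ is the set of atoms and equalities in $x_1,\dots,x_k$ that $\as$ satisfies.
\end{definition}

Homomorphisms of sketches preserve colors and commute with the operations. The orbits of an automorphism $\alpha$ of $X$ form a sketch $X/\alpha$, and likewise for a group of automorphisms. A quotient can have symmetries that $X$ did not have, so we iterate, as \citet{PRSSV21} do for graphs.

\begin{definition}[Reduction]
For a prime $p$, a \emph{$p$-reduction} $\rho$ of $X_0$ is a sequence $X_0,\dots,X_t$ with $t\ge0$, where $X_{i+1}=X_i/\alpha_i$ for an automorphism $\alpha_i$ of order $p$. It is \emph{complete} if $X_t$ has no automorphism of order $p$. As an input to an algorithm, $\rho$ lists the $\alpha_i$ and an arbitrary numbering of the elements of $X_t$. We write $Y_\rho$ for the resulting sketch on $[|X_t|]$.
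\end{definition}

The sketch $Y_\rho$ can be exponentially smaller than $A$. If $A$ has $2^j$ elements and empty relations, then for $k=3$ and $p=2$ a complete reduction leaves $O(j^2)$ elements.

\begin{definition}[Compressibility]\label{def:comp}
A quantifier $Q$ is \emph{$N$-compressible} if the function $A\mapsto Q(A)$ is in $\Gap_N$, and there are $k$, $h\in\GapP$ and $d\in\Gap_N$ such that
\begin{align}
Q(A)=h(Y_\rho,p)+p\cdot d(A,p,\rho) \label{e:comp}
\end{align}
for every structure $A$, every prime $p\le|A|$, and every complete $p$-reduction $\rho$ of $A^{(k)}$.
\end{definition}

Thus $h$ finds $Q(A)$ modulo $p$ from the quotient alone, and the error is $p$ times a signed count. The definition mentions neither sentences nor weights. In our applications, $Q(A)$ can simply be decided from $Y_\rho$ and $p$ whenever $p\nmid N$.

\subsection{Algorithm}

The algorithm uses one fixed sentence for each quantifier. A \emph{gadget} for $Q$ is a first-order sentence $\Gamma$ that simulates
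\[
\Zp\Leftrightarrow Q\,\xs_1;\dots;\xs_s\,(\Rp_1(\xs_1),\dots,\Rp_s(\xs_s)),
\]
where $\Zp$ is a predicate without arguments.

\begin{definition}[Elimination step]\label{def:step}
Suppose that $\Delta$ has no fixed points and contains Formula~\ref{f:app}. Take a copy of $\Gamma$ in which all predicates are fresh. If $Q$ ranges over $j$-tuples, replace each variable of the copy by $j$ variables and read equality componentwise. Add $\ys$ to the arguments of every predicate, and call the result $\Gamma(\ys)$. Now substitute $\Zp(\ys)$ for Formula~\ref{f:app}, and conjoin
\[
\forall\ys,\ \Gamma(\ys)\qquad\text{and}\qquad \forall\ys,\forall\xs_i,\ \Rp_i(\ys,\xs_i)\Leftrightarrow\phi_i(\xs_i,\ys)\quad(i\in[s]).
\]
The predicates $\Zp$ and $\Rp_i$ have weights $1$. The others keep their weights from $\Gamma$.
\end{definition}

The full algorithm removes the fixed points, applies this step to every occurrence of $Q$, removes equality, and finishes with the procedure of \citet{VMD14}. The difficulty lies in deciding when a gadget exists.

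\begin{theorem}[Characterization]\label{thm:main}
For every quantifier $Q$ and integer $N\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $Q$ is eliminable with weights in $\ZZ[1/N]$.
\item[(b)] $Q$ is $N$-compressible.
\item[(c)] A polynomial-time algorithm maps each $\IFP(Q)$ sentence to a first-order CNF that simulates it, with new weights in $\{1,-1,1/N\}$.
\end{enumerate}
Moreover, $Q$ is eliminable with real, or even complex, weights if and only if these conditions hold for some $N$. Statement (c) remains true for any finite set of $N$-compressible quantifiers used together.
\end{theorem}

\noindent All proofs are given in the appendix.

\subsection{Intuition}

To see why compressibility is necessary, let an automorphism of order $p$ act on the models of a universal sentence. The models that it moves come in groups of $p$ with equal weight. The remaining ones live on the quotient. Modulo $p$, the count therefore depends only on $Y_\rho$.

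The converse has three parts.
\begin{enumerate}
\item A sentence can guess a numbered quotient of $A^{(k)}$ and compute on it. It cannot tell whether it has guessed $Y_\rho$, so we use inclusion--exclusion to cancel the other guesses modulo $p$.
\item A quotient with $m$ elements has $m!$ numberings, and this number may vanish modulo $p$. We keep only the numberings that are canonical under a Sylow $p$-subgroup of $\Sym(m)$. They can be recognized in polynomial time, and on $Y_\rho$ their number is invertible modulo $p$.
\item The count is now correct modulo every prime up to $n=|A|$. Taking powers makes it correct modulo $n!$. An error that is $n!$ times a signed count can be subtracted by guessing a linear order.
\end{enumerate}

\subsection{Examples}

A \emph{cardinality quantifier} is one whose predicates are all unary. Its truth depends only on the sizes of the $2^s$ cells into which they divide the domain. The quantifier $\Match$ has one binary predicate $\Rp$. It holds when some bijection $f$ satisfies $\forall x,\ \Rp(x,f(x))$, that is, when $\forall x,\exists y,\ \Rp(x,y)$ has a bijective Skolem function.

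\begin{theorem}[Eliminable quantifiers]\label{thm:examples}
The conditions of Theorem~\ref{thm:main} hold for
\begin{enumerate}
\item[(i)] every cardinality quantifier that is decidable in polynomial time from the cell sizes written in binary, with $N=1$;
\item[(ii)] the quantifier $\Match$, with $N=1$;
\item[(iii)] every $Q\in\SPP$ such that, for all $A\in Q$, every prime factor of $|\Aut(A)|$ divides $N$;
\item[(iv)] every $\SPP$ class of connected graphs of degree at most $\delta$, with $N=\delta!$.
\end{enumerate}
\end{theorem}

Item (i) includes $\exists$, modulo counting, $\More$, equicardinality, percentages, and ``for a prime number of $x$''. Formula~\ref{f:most} is therefore simulated by a first-order CNF with new weights $\pm1$. Item (iii) with $N=1$ covers every polynomial-time property, restricted to structures without nontrivial automorphisms.

\subsection{Limits}

Consider structures with a total preorder $\preceq$, a binary predicate $\pred{Next}$ and a 4-ary predicate $\Rp$. Such a structure is in $\Lin_p$ if two conditions hold. First, $\pred{Next}$ is a permutation whose cycles are the classes of $\preceq$ and have length $p$. Second, some $f:A\to\ZZ_p$ satisfies
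\[
\pred{Next}(a,b)\Rightarrow f(b)=f(a)+1,\qquad
\Rp(a_1,a_2,a_3,a_4)\Rightarrow f(a_1)+f(a_2)=f(a_3)+f(a_4).
\]
Let $\Lin$ be the union of the $\Lin_p$ over all primes. Gaussian elimination decides these classes in polynomial time. The \emph{Henkin quantifier} holds of a 4-ary predicate $\Rp$ when there are functions $f,g$ with $\forall x,\forall y,\ \Rp(x,y,f(x),g(y))$.

\begin{theorem}[Non-eliminable quantifiers]\label{thm:limits}
The quantifier $\Lin_p$ is eliminable with weights in $\ZZ[1/N]$ if and only if $p$ divides $N$. The following are not eliminable with any real or complex weights: $\Lin$, the Henkin quantifier, and a class defined by a sentence $\exists\pred{S},\,\theta$ with $\pred{S}$ unary and $\theta$ first-order.
\end{theorem}

\noindent No bound is assumed here on the number of variables, or on the number or arity of the new predicates.

\section{WFOMC Encodings}

\subsection{Markov Logic Networks}

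The usual encoding of a weighted formula $(w,\psi(\xs))$ is the sentence $\forall\xs,\ \pred{P}(\xs)\Leftrightarrow\psi(\xs)$, with $\wt(\pred{P})=e^w$ and $\wf(\pred{P})=1$. By Theorem~\ref{thm:main}, $\psi$ may now use fixed points and compressible quantifiers. A soft version of Formula~\ref{f:most}, for example, has a single first-order CNF that gives its partition function and all its marginals on every domain.

\subsection{Probabilistic Logic Programs}

Fixed points express recursive rules without grounding them, and the bodies of these rules may now contain aggregates. Suppose that $\pred{Seed}$ and $\pred{Friends}$ are probabilistic facts, and that a person adopts a product when she is a seed or when most of her friends have adopted it. The adopters are the inflationary fixed point, in $\pred{P}$ and $x$, of
\[
\pred{Seed}(x)\lor\More\,y;y\ \bigl(\pred{Friends}(x,y)\land\pred{P}(y),\ \pred{Friends}(x,y)\land\neg\pred{P}(y)\bigr).
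\]
Theorems~\ref{thm:main} and~\ref{thm:examples} turn this program into a domain-independent first-order CNF.

\section{Liftability Implications}

Our results concern what universal sentences can express under weighted counting. They do not give a new domain-liftable class. The gadgets use more than two variables, and three variables already allow $\#\mathrm{P}_1$-hard counts \citep{BVGS15}. The polynomial bound in Theorem~\ref{thm:main} refers to the size of the sentence, for a fixed set of quantifiers. Theorem~\ref{thm:limits} does restrict the design of model counters: its quantifiers cannot be supported by modular preprocessing alone, whichever first-order counter is run afterwards.

\section{Related Work}

The closest result is the modularity theorem of \citet{VMD14}, which we extend and also use as the last step of our algorithm. \citet{BVGS15} add reductions that remove negation and equality. \citet{Kuzelka21} reduces two-variable logic with the quantifiers $\exists^{=c}$ to global cardinality constraints, which he handles by interpolation. \citet{Sun26} treat these quantifiers and their modulo versions directly. These two works achieve domain-liftability, which we do not. They do not cover comparisons between counts that depend on a free variable, and they do not produce one sentence with the same count.

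In finite model theory, \citet{Kolaitis90} showed that fixed points can be defined by first-order sentences with unique witnesses. Our removal of fixed points follows that idea. \citet{DHK95} study the limits of unique witnesses. \citet{SST95} capture $\#\mathrm{P}$ by first-order counting when an order is given. Computing on an ordered quotient of the $k$-tuples goes back to \citet{AV91}, and deciding matching from a quotient to \citet{BGS02}.

Congruences for model counts originate with \citet{BS84}. Reduction by automorphisms of order $p$ is a basic tool for counting graph homomorphisms modulo $p$ \citep{FJ15}. The version with quotients, and its uniqueness, appear in \citet{PRSSV21}. Raising the modulus by a polynomial is an idea of \citet{Toda91} and \citet{BT94}. Our main technical step runs opposite to these reductions: it builds one exact sentence from algorithms on the reduced quotients for all primes.

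The structures behind Theorem~\ref{thm:limits} are a variant of those of \citet{CFI92}. Related arguments about their $p$-groups of automorphisms give lower bounds for other logics \citep{GP19,GT26}.

\section{Conclusions}

We characterized the generalized quantifiers that have a modular Skolemization, and the weights that each of them needs. Counting, bipartite matching and recursion can all be removed with the weight $-1$. Linear equations and branching quantifiers cannot be removed with any weights. We leave open how few variables a gadget for majority can have, and whether Equation~\ref{e:comp} can be weakened to a plain congruence modulo $p$.

\appendix
\section*{Appendix}

\section{Preliminaries}

We use the following published results.
\begin{description}
\item[(F1)] $\GapP$ contains the polynomial-time integer functions. It is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many factors. An $\SPP$ oracle does not enlarge it \citep{FFK94}. By taking common denominators, the same holds for $\Gap_N$.
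\item[(F2)] Graph isomorphism is in $\SPP$ \citep{AK06}. With an oracle for it, generators of the automorphism group of a finite structure can be found in polynomial time \citep{Mathon79}. From generators of a permutation group and a prime $p$, one can find an element of order $p$, or learn that there is none, in polynomial time \citep{Kantor85}. Hence a complete $p$-reduction can be computed in polynomial time with an $\SPP$ oracle.
\item[(F3)] Given a string and generators of a solvable group that permutes its positions, a canonical representative of the orbit of the string can be computed in polynomial time \citep{BL83}.
\item[(F4)] Every $\#\mathrm{P}$ function on linearly ordered structures is the number of expansions that satisfy some first-order sentence \citep{SST95}. Here free individual variables are coded by singleton predicates, and the finitely many one-element structures can be handled by a table.
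\end{description}

\subsection*{Multiplicities}

Let $q:A^{(k)}\to X$ be a surjective homomorphism. For $r\le k$, let $X[r]$ be the set of elements whose color says $x_r=x_{r+1}=\dots=x_k$. We pad an $r$-tuple by repeating its last entry, so that $q^{-1}(X[r])=A^r$. The \emph{multiplicity} of $y\in X$ is $\mu(y)=|q^{-1}(y)|$. The $i$th \emph{projection} is the operation of the constant map with value $i$.

A sketch does not store multiplicities. After a $p$-reduction they can nevertheless be recovered.

\begin{lemma}\label{lem:mult}
Let $X$ be the last sketch of a $p$-reduction of $A^{(k)}$, complete or not, and let $3r\le k$.
\begin{enumerate}
\item[(i)] For $y\in X[r]$, the number $\mu(y)$ can be computed in binary from $(X,y,p)$, in polynomial time with an $\SPP$ oracle.
\item[(ii)] Every automorphism of $X$ preserves $\mu$ on $X[r]$.
\item[(iii)] If $p\le|A|$, then $p\le|X|$.
\end{enumerate}
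\end{lemma}

\begin{proof}
We first analyze sets without predicates, and then reduce to that case.
\begin{description}
\item[Complete Reductions Are Unique]
Let $\operatorname{sur}(X,Y)$ count the surjective homomorphisms $X\to Y$. An automorphism $\alpha$ of $X$ of order $p$ acts on them by composition. It fixes exactly those that factor through $X/\alpha$, so $\operatorname{sur}(X,Y)\equiv\operatorname{sur}(X/\alpha,Y)\pmod p$. If two complete $p$-reductions of one sketch end in $Y$ and $Y'$, then
\[
\operatorname{sur}(Y',Y)\equiv\operatorname{sur}(Y,Y)=|\Aut(Y)|\not\equiv0\pmod p
\]
by Cauchy's theorem. By symmetry there are surjections in both directions, so $Y\cong Y'$.

\item[Reduce a Set]
Let $U$ be a set without predicates, and write $|U|=\sum_j n_jp^j$ with $0\le n_j<p$. Divide $U$ into $n_j$ copies of $\ZZ_p^j$ for each $j$, called \emph{trees of height $j$}. Let $H$ be the group that acts independently on each tree by all maps
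\[
(u_1,\dots,u_j)\mapsto\bigl(u_1+c_1,\ u_2+c_2(u_1),\ \dots,\ u_j+c_j(u_1,\dots,u_{j-1})\bigr).
\]
This is the standard Sylow $p$-subgroup of $\Sym(U)$. Put $W=U^{(3)}/H$. The group $H$ has a subnormal series with factors of order $p$. Following it, and omitting steps that act trivially, gives a $p$-reduction from $U^{(3)}$ to $W$.

For distinct $u,v$ in one tree, their \emph{level} is the first coordinate $\ell$ at which they differ, and their \emph{shift} is $v_\ell-u_\ell$. Both are invariant under $H$. Conversely, take two tuples whose corresponding entries lie in the same trees and have the same equalities, levels and shifts. For each entry $u$ with counterpart $u'$, set $c_\ell(u_1,\dots,u_{\ell-1})=u'_\ell-u_\ell$. These choices are consistent, since entries $u,v$ that agree before $\ell$ satisfy $v_\ell-u_\ell=v'_\ell-u'_\ell$. So the two tuples lie in one orbit.

It follows that $W[1]$ is the set of trees, and that a tree of height $j$ contains $j(p-1)$ orbits of distinct pairs. Each ordered pair of different trees gives one further orbit. An element of $W$ is determined by the orbits of its pairs. In particular, the heights, and hence $|U|$, can be read from any copy of $W$ in polynomial time. If $|U|\ge p$, then some tree has positive height, and $|W|\ge p$.

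\item[This Reduction Is Complete]
Let $\alpha$ be an automorphism of $W$ with $\alpha^p=1$. It preserves heights. There are fewer than $p$ trees of each height, so it fixes every tree. Take two orbits $e,f$ of distinct pairs in one tree. The level of $f$ exceeds that of $e$ exactly when some triple $(u,v,w)$ has $(u,v),(u,w)\in e$ and $(v,w)\in f$. Hence $\alpha$ preserves levels. Each level of a tree has $p-1$ orbits, so $\alpha$ fixes all of them. It now fixes all orbits of pairs, and therefore $\alpha=1$.

\item[Recover the Sizes]
Let $X_0,\dots,X_t=X$ be the given reduction. Take a nonempty $B\subseteq X[r]$, and let $U\subseteq A^r$ be its preimage. An element of $X_i[3r]$ has three consecutive blocks of length $r$, each extracted by an operation. Let $V_i$ be the set of those elements whose three blocks all map into $B$. Color them by the equalities among their blocks, and keep the operations that rearrange or repeat blocks. This makes $V_i$ a sketch for $k=3$, and $V_0=U^{(3)}$.

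The automorphism $\alpha_i$ preserves each fiber of $X_i\to X$. It therefore restricts to an automorphism of $V_i$ of order $1$ or $p$, with quotient $V_{i+1}$. So $V_t$ is reached from $U^{(3)}$ by a $p$-reduction. We build $V_t$ from $(X,B)$ and complete the reduction by (F2). By uniqueness the result is a copy of $W$, from which we read $|U|$.

With $B=\{y\}$ this proves (i). The answer depends only on $p$ and the isomorphism type of $(X,y)$, which proves (ii). With $r=1$ and $B=X[1]$ we have $U=A$ and $|X|\ge|W|$, which proves (iii).\qedhere
\end{description}
\end{proof}

\subsection*{Models over a Quotient}

Suppose that $Q$ is eliminable. Write its Skolemization as $\Delta'=\forall x_1,\dots,\forall x_\kappa,\ \psi$, with $\psi$ quantifier-free and $\kappa$ at least every arity. Put $k=3\kappa$. In Definition~\ref{def:modular}, let $\phi$ be the conjunction of all ground literals true in $A$. This gives
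\begin{align}
Q(A)=\sum_\omega\operatorname{wt}(\omega), \label{e:point}
\end{align}
where $\omega$ ranges over the expansions of $A$ that satisfy $\Delta'$, and $\operatorname{wt}(\omega)$ is the weight of all atoms of $\omega$ under $\wt',\wf'$.

Let $q:A^{(k)}\to X$ be a surjective homomorphism. An \emph{assignment over $X$} gives a subset of $X[r]$ to each new predicate of arity $r\ge1$, and a truth value to each new predicate of arity $0$. Taking preimages under $q$ turns different assignments into different expansions of $A$. We call the assignment a \emph{model over $X$} if its expansion satisfies $\Delta'$, and give it the weight of that expansion. We need three observations.
\begin{description}
\item[(M1)] Being a model depends only on $X$ and the assignment. Indeed, we evaluate $\psi$ at every $x\in X$. Old atoms and equalities are read from the color of $x$. A new atom $\pred{P}(x_{i_1},\dots,x_{i_r})$ is true when $x\sigma$ lies in the set given to $\pred{P}$, for $\sigma=(i_1,\dots,i_r,i_r,\dots,i_r)$.
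\item[(M2)] The weight depends, in addition, only on the multiplicities in $X[\kappa]$. A predicate $\pred{P}$ of arity $r\ge1$ contributes $\wt'(\pred{P})^{\mu(y)}$ or $\wf'(\pred{P})^{\mu(y)}$ for each $y\in X[r]$.
\item[(M3)] A group $G$ of automorphisms of $X$ permutes the models over $X$. The fixed ones correspond to the models over $X/G$, with the same weights. If $G$ preserves $\mu$ on $X[\kappa]$, then its action preserves weights.
\end{description}

\section{Proof of Theorem~\ref{thm:main}}

Clearly (c) implies (a). We show that (a) implies (b), treating complex weights at the same time. We then derive a gadget from (b), and (c) from the gadget.

\subsection*{From Eliminability to Compressibility}

\begin{description}
\item[Normalize the Weights]
Write $K=\ZZ[1/N]$. We arrange that the weights lie in a ring $O=K[\vartheta]$, where $\vartheta$ is an algebraic integer. Under (a), take $O=K$.

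Given complex weights instead, consider the $\mathbb{Q}$-algebra that they generate. Its quotient by a maximal ideal is a number field, by the Nullstellensatz. Equation~\ref{e:point} remains true for the images of the weights. Choose an algebraic integer $\vartheta$ that generates this field, and choose $N$ so that $K[\vartheta]$ contains the images.

The ring $O$ is a free $K$-module with a basis $1,\vartheta,\vartheta^2,\dots$ of finite length. Let $\lambda:O\to K$ extract the coefficient of $1$, and put $v(\omega)=\lambda(\operatorname{wt}(\omega))$. This number is computable in time polynomial in $|A|$. Applying $\lambda$ to Equation~\ref{e:point} gives $Q(A)=\sum_\omega v(\omega)$. Hence $Q\in\Gap_N$.

\item[Pass to the Quotient]
For $p\mid N$ we take $h=0$ and $d=Q(A)/p$. Now let $p\nmid N$, and let $\rho$ be a complete $p$-reduction $X_0,\dots,X_t$ of $A^{(k)}$. By Lemma~\ref{lem:mult}(ii) and (M3), $\alpha_i$ permutes the models over $X_i$ and preserves their weights. Its fixed points are the models over $X_{i+1}$, and its other orbits have size $p$. Let $\Omega_i$ contain the lexicographically least model of each orbit of size $p$. Then
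\begin{align}
Q(A)=\sum_{\omega\text{ model over }X_t}v(\omega)\ +\ p\sum_{i<t}\ \sum_{\omega\in\Omega_i}v(\omega). \label{e:tele}
\end{align}

\item[Compute the Residue]
Let $\bar v(\omega)\in\{0,\dots,p-1\}$ be the residue of $v(\omega)$ in $K/pK=\ZZ_p$. Define $h(Y_\rho,p)$ as the sum of $\bar v(\omega)$ over the models over $Y_\rho$. By (M1), these models are recognized from $Y_\rho$ alone. By (M2) and Lemma~\ref{lem:mult}(i), we obtain $\bar v(\omega)$ by repeated squaring in $O/pO$. With an $\SPP$ oracle, this takes time polynomial in the size of $(Y_\rho,p)$. We impose the same time bound on all other inputs, and (F1) gives $h\in\GapP$.

By Equation~\ref{e:tele}, the difference $Q(A)-h(Y_\rho,p)$ is $p$ times
\[
d(A,p,\rho)=\sum_{\omega\text{ model over }X_t}\frac{v(\omega)-\bar v(\omega)}{p}\ +\ \sum_{i<t}\ \sum_{\omega\in\Omega_i}v(\omega).
\]
Each term lies in $K$. Given $(A,p,\rho)$, the terms can be computed and the index sets recognized in polynomial time. So $d\in\Gap_N$, and $Q$ is $N$-compressible.
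\end{description}

\subsection*{From Compressibility to a Gadget}

Let $k,h,d$ be as in Definition~\ref{def:comp}, and write $n=|A|$. Call a function $F$ on structures \emph{representable} if $F(A)$ is the total weight of the expansions of $A$ that satisfy a fixed first-order sentence. Only new atoms are weighed, and each new predicate must have $\wt=1$ and $\wf\in\{1,-1,1/N\}$. Our aim is to represent $Q$.

\begin{description}
\item[Closure Properties]
The constant $1$ is representable. So are $-1$ and $N^{-n^c}$, by forcing a predicate of arity $0$ or $c$ to be false everywhere. For a product, conjoin two sentences with disjoint new predicates. For a sum, let a new predicate of arity $0$ and weights $1$ select one of the two sentences, and force the new predicates of the other to be true everywhere. Finally, if $F$ is representable then so is $F^n$: add one argument to all new predicates and quantify it universally.

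If $f\in\Gap_N$ is isomorphism-invariant, then $n!\,f$ is representable. To see this, write $f=(f_1-f_2)N^{-cn^c}$ with $f_1,f_2\in\#\mathrm{P}$, guess a linear order, and apply (F4).

\item[Compute on Numbered Quotients]
A \emph{numbered quotient} of a sketch $X$ is a surjective homomorphism $\pi$ from $X$ to a sketch on some set $[m]$. The map $\pi$ determines that sketch, which we denote by $\pi X$. For $\nu\in\GapP$, put
\[
T(X)=\sum_\pi\nu(\pi X),\qquad T_<(X)=\sum_{\pi\text{ not injective}}\nu(\pi X).
\]
Both sums are isomorphism-invariant, even if $\nu$ is not.

The function $g(A)=T(A^{(k)})$ is representable. Indeed, the numbered quotients of $A^{(k)}$ correspond bijectively to the total preorders on $A^k$ in which each class has one color and is mapped into a class by each operation. This is a first-order condition on a new predicate of arity $2k$. The ordered sketch $\pi A^{(k)}$ is first-order definable on the classes. Relations on $[m]$ correspond bijectively to relations on $k$-tuples that respect the classes. We can thus apply (F4) on the classes to the two $\#\mathrm{P}$ functions whose difference is $\nu$.

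\item[Choose the Summand]
For a prime $p\le m$, let $H_{m,p}$ be the Sylow $p$-subgroup of $\Sym(m)$ from the proof of Lemma~\ref{lem:mult}. It is generated by the maps in which one value of one $c_\ell$ is $1$ and all other values are $0$. Write a sketch $Y$ on $[m]$ as a string indexed by $[m]^2$: position $(i,j)$ holds the color of $i$ and the set of $\sigma$ with $i\sigma=j$. Let $\chi_p(Y)$ be $1$ if $Y$ is the canonical member of its $H_{m,p}$-orbit, and $0$ otherwise. By (F3), this is computable in polynomial time.

By the Chinese remainder theorem, we can compute, in time polynomial in $m$, an integer $a_{m,p}$ that is divisible by all other primes up to $m$ and satisfies
\begin{align}
a_{m,p}\cdot\frac{m!}{|H_{m,p}|}\equiv1\pmod p. \label{e:inv}
\end{align}
For a sketch $Y$ on $[m]$, we define $\nu$ by recursion on $m$:
\begin{align}
\nu(Y)=\sum_{p\le m\text{ prime}}a_{m,p}\,\chi_p(Y)\,\bigl(h(Y,p)-T_<(Y)\bigr). \label{e:nu}
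\end{align}
This is well founded, because $T_<(Y)$ uses $\nu$ only on smaller sketches.

We check that $\nu\in\GapP$. Equation~\ref{e:nu} has the form $\nu(Y)=b(Y)-e(Y)T_<(Y)$, with $b\in\GapP$ and $e$ computable in polynomial time. Unfolding it gives
\[
\nu(Y)=\sum(-1)^j\,e(Y_0)\cdots e(Y_{j-1})\,b(Y_j).
\]
The sum is over all sequences of $j\ge0$ non-injective numbered quotients $Y=Y_0\to\dots\to Y_j$. Since $j<m$, these sequences have polynomial size, and (F1) applies. It follows that $T$ and $T_<$ are in $\GapP$ as well.

\item[Evaluate Modulo $p$]
Consider triples $(A,p,\rho)$, where $p\le n$ is prime and $\rho$ is a complete $p$-reduction $X_0,\dots,X_t$ of $A^{(k)}$. For two functions of such triples, write $F\approx F'$ if $(F-F')/p$ agrees with a $\Gap_N$ function. This is an equivalence relation. Put $Y=Y_\rho$ and $m=|Y|$. We claim that
\begin{align}
g(A)\approx T(Y)\approx Q(A). \label{e:claim}
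\end{align}

The automorphism $\alpha_i$ acts on the numbered quotients of $X_i$ by $\pi\mapsto\pi\circ\alpha_i$, and leaves $\pi X_i$ unchanged. Its fixed points correspond to the numbered quotients of $X_{i+1}$. So $(T(X_i)-T(X_{i+1}))/p$ is the sum of $\nu(\pi X_i)$ over the least members $\pi$ of the orbits of size $p$. Summing over $i$ proves the first half of the claim.

For the second half, let $\beta$ range over $\Sym(m)$. The sketch $Y$ has no automorphism of order $p$, so the stabilizer of $\beta Y$ in $H_{m,p}$ is trivial. Each coset $H_{m,p}\beta$ therefore contains exactly one permutation that makes $Y$ canonical, and
\[
\sum_\beta\chi_p(\beta Y)=m!/|H_{m,p}|.
\]
By Lemma~\ref{lem:mult}(iii) we have $p\le m$, so $p$ occurs in Equation~\ref{e:nu}. The coefficients of all other primes in that equation are multiples of $p$. Hence
\begin{align*}
T(Y)-T_<(Y)=\sum_\beta\nu(\beta Y)
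&\approx\sum_\beta a_{m,p}\,\chi_p(\beta Y)\,\bigl(h(\beta Y,p)-T_<(Y)\bigr)\\
&\approx a_{m,p}\,\frac{m!}{|H_{m,p}|}\,\bigl(Q(A)-T_<(Y)\bigr)\\
&\approx Q(A)-T_<(Y).
\end{align*}
The second line uses Equation~\ref{e:comp} for the reduction $\beta\rho$, which is $\rho$ with its numbering changed by $\beta$. Its error is $p\sum_\beta a_{m,p}\chi_p(\beta Y)\,d(A,p,\beta\rho)$. The third line uses Equation~\ref{e:inv} and $Q\in\Gap_N$. This proves the claim.

\item[Combine the Primes]
By (F2), we can compute some $\rho$ from $(A,p)$ with an $\SPP$ oracle. By (F1) and Equation~\ref{e:claim}, $(g(A)-Q(A))/p$ is then a $\Gap_N$ function of $(A,p)$, for primes $p\le n$. Let $M$ be the product of these primes. For $n\ge2$, Euclid's algorithm gives integers $s_p$ with $\sum_ps_p/p=1/M$. Therefore
\[
\varepsilon=(g-Q)/M=\sum_{p\le n}s_p\,(g-Q)/p
\]
is in $\Gap_N$. For $n=1$ we have $M=1$, and we use $\varepsilon=g-Q$ directly.

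\item[Subtract the Error]
Let $\Phi(z)=1-(1-z^n)^n$. The function $\Phi(g)$ is representable by the closure properties. For $b\in\{0,1\}$ we have $\Phi(b+u)=b+u^n\Psi_b(u)$, where $\Psi_b$ is an integer polynomial that is computable in time polynomial in $n$. Every prime has exponent less than $n$ in $n!$, so $n!$ divides $M^n$. Substituting $g=Q+M\varepsilon$ gives
\[
\Phi(g)=Q+n!\,f,\qquad
f=\frac{M^n}{n!}\,\varepsilon^n\bigl(Q\,\Psi_1(M\varepsilon)+(1-Q)\,\Psi_0(M\varepsilon)\bigr).
\]
By (F1), $f\in\Gap_N$. It is isomorphism-invariant, because $\Phi(g)$ and $Q$ are. Thus $n!\,f$ is representable, and so is $Q=\Phi(g)-n!\,f$.

Finally, add $\Zp$ to the vocabulary and read it as a $0/1$ function. A sentence that represents $\Zp Q+(1-\Zp)(1-Q)$ is a gadget for $Q$.
\end{description}

\subsection*{From a Gadget to the Algorithm}

Let $\Delta$ use fixed points and finitely many quantifiers with gadgets. Each step below returns a sentence that simulates its input.

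\begin{description}
\item[Remove the Fixed Points]
Take an outermost fixed point $[\ifp_{\pred{P},\xs}\,\phi]$. Introduce predicates $\Zp$, $\pred{B}$ and $\pred{C}$ with weights $1$. They take the parameters of the fixed point as extra arguments, which we suppress. Replace the fixed point by $\Zp$. Assert that $\pred{B}$ is the strict part of a total preorder on tuples, and add the universal closures of
\begin{gather*}
\pred{C}(\us,\xs)\Leftrightarrow\phi(\pred{B}(\cdot,\us),\xs),\\
\Zp(\us)\land\neg\pred{B}(\xs,\us)\ \Rightarrow\ \bigl(\pred{C}(\us,\xs)\Leftrightarrow\neg\pred{B}(\us,\xs)\bigr),\\
\neg\Zp(\us)\ \Rightarrow\ \bigl(\pred{B}(\xs,\us)\Leftrightarrow\Zp(\xs)\bigr)\land\bigl(\pred{C}(\us,\xs)\Rightarrow\Zp(\xs)\bigr).
\end{gather*}
One solution orders the tuples by the stage at which they enter, with those that never enter placed last.

There is no other solution. By the third formula, the complement of $\Zp$ is empty or is the last class. By the first two, each class inside $\Zp$ consists exactly of the new tuples that $\phi$ derives from the earlier classes. By induction, the union of the first $i$ such classes is $P_i$. The third formula also says that nothing new is derived from $\Zp$, so $\Zp$ is the fixed point.

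We repeat this step until no fixed point remains. The body $\phi$ is moved and never duplicated, each of its atoms is rewritten at most once, and each fixed point adds $O(|\xs|)$ variables. The total size stays polynomial.

\item[Remove the Quantifiers]
Apply Definition~\ref{def:step} from the inside out. Fix a structure over the previous predicates. It determines the new predicates $\Rp_i$. Different values of $\ys$ use disjoint sets of gadget atoms, so the sum over the auxiliary predicates of $\Gamma$ is a product over these values. The factor for $\ys$ is $1$ if $\Zp(\ys)$ has the truth value of Formula~\ref{f:app}, and $0$ otherwise. Only the correct interpretation of $\Zp$ survives, and it has weight $1$. No $\phi_i$ is duplicated, so the size again stays polynomial.

\item[Remove Equality]
Replace equality by a new predicate $\pred{E}$, and add
\[
\forall x,\ \pred{E}(x,x),\qquad\forall x,\ \pred{S}(x,x),\qquad\forall x,\forall y,\ \pred{E}(x,y)\lor\pred{S}(x,y).
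\]
Set $\wf(\pred{S})=-1$ and the other three weights to $1$. Fix a reflexive $\pred{E}$ and sum over $\pred{S}$. A pair of distinct elements in $\pred{E}$ contributes the factor $1-1=0$, and every other pair contributes $1$. Only the identity relation survives.

\item[Convert to CNF]
What remains is a first-order sentence without equality. The theorem of \citet{VMD14} turns it into a first-order CNF in polynomial time. This proves (c).\hfill$\square$
\end{description}

\section{Proof of Theorem~\ref{thm:examples}}

The quantifiers in (i)--(iii) are in $\SPP$. For $p\mid N$ we take $h=0$ and $d=Q/p$. For $p\nmid N$ we show how to decide $Q(A)$ from $Y=Y_\rho$ and $p$, in polynomial time with an $\SPP$ oracle. By (F1), this gives Equation~\ref{e:comp} with $d=0$.

\begin{description}
\item[Cardinality Quantifiers]
Take $k=3$. The size of a cell is the sum of $\mu(y)$ over the $y\in Y[1]$ of the corresponding color. Lemma~\ref{lem:mult}(i) computes it in binary.

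\item[Matching]
Take $k=6$, and write $e_1,e_2$ for the first two projections of $e$. We claim that for each $e\in X_i[2]$, every element $a$ in the class $e_1$ begins the same number of pairs in $e$. That number is then $\mu(e)/\mu(e_1)$.

The claim is clear for $X_0$. Assume it for $X_i$, and let $E$ be an orbit of $\alpha_i$ on $X_i[2]$. An element of the class $u\in X_i[1]$ begins $\sum_{e\in E,\,e_1=u}\mu(e)/\mu(u)$ pairs in $E$. By Lemma~\ref{lem:mult}(ii), this number is the same for $u$ and $\alpha_i(u)$. So the claim holds for $X_{i+1}$. The same argument applies to second entries.

Introduce a variable $z_e\ge0$ for each $e\in Y[2]$ whose color contains $\Rp(x_1,x_2)$, and require
\[
\sum_{e:\,e_1=u}z_e\ =\ \mu(u)\ =\ \sum_{e:\,e_2=u}z_e\qquad\text{for all }u\in Y[1].
\]
A bijection contained in $\Rp$ gives a solution, by counting its pairs in each class. Conversely, given a solution, put $z_e/\mu(e)$ on each pair in $e$ and $0$ on the pairs outside $\Rp$. By the claim, this matrix is doubly stochastic. By Birkhoff's theorem, its support contains a bijection. So $\Match(A)$ is decided by a linear program that Lemma~\ref{lem:mult}(i) constructs from $Y$.

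\item[Restricted Automorphism Groups]
Test whether some element of $Y$ has equal first and second projections although its color omits $x_1=x_2$. If $t=0$, there is no such element. If $t\ge1$, then $\alpha_0$ commutes with the projections, so it is induced by an automorphism of $A$ of order $p$. For an element $a$ that it moves, the image of the pair $(a,\alpha_0(a))$ in $Y$ passes the test.

If the test succeeds, then $p$ divides $|\Aut(A)|$, and $Q(A)=0$ because $p\nmid N$. Otherwise $Y\cong A^{(k)}$. We then recover a copy of $A$ from $Y$ and ask the oracle for $Q(A)$.

\item[Bounded Degree]
Let $Q'$ consist of the graphs in $Q$ with exactly one vertex marked by a unary predicate. An automorphism of prime order $p>\delta$ that fixes a vertex also fixes its neighbors, and hence the whole connected graph. So no member of $Q'$ has such an automorphism, and (iii) applies to $Q'$ with $N=\delta!$. A graph is in $Q$ exactly when marking some vertex puts it in $Q'$. This is an $\IFP(Q')$ sentence, so $Q$ is eliminable with weights in $\ZZ[1/N]$ by Theorem~\ref{thm:main}(c).\hfill$\square$
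\end{description}

\section{Proof of Theorem~\ref{thm:limits}}

An automorphism of a member of $\Lin_p$ rotates each class of $\preceq$ along its cycle. The automorphism group is therefore a $p$-group, and Theorem~\ref{thm:examples}(iii) applies when $p\mid N$. For the negative claims, we build two structures whose counts agree in characteristic $p$.

\begin{description}
\item[Construct Two Structures]
Fix $p$ and $k$, and let $L>2k$. Take the $L\times L$ torus grid, with its edge set $E$ oriented rightwards and upwards, and fix a vertex $v_0$. For $z\in\ZZ_p^E$, let $\partial z(v)$ be the sum of $z$ on the two edges leaving $v$, minus its sum on the two edges entering $v$. Note that $\sum_v\partial z(v)=0$. Write $\mathbf{1}_v$ for the indicator function of the vertex $v$.

For $b\in\{0,1\}$, the structure $A_b$ has domain $E\times\ZZ_p$. The preorder compares first components in a fixed order of $E$, and $\pred{Next}$ sends $(e,a)$ to $(e,a+1)$. At each vertex $v$, list the leaving edges as $e_1,e_2$ and the entering edges as $e_3,e_4$. The predicate $\Rp$ holds of $((e_1,a_1),\dots,(e_4,a_4))$ when
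\[
a_1+a_2-a_3-a_4=b\cdot\mathbf{1}_{v_0}(v),
\]
and of no other tuples. A vector $z$ acts on the domain by $(e,a)\mapsto(e,a+z_e)$. In this way the $p$-group $G=\ker\partial$ acts by automorphisms on both structures.

\item[Match the Quotients]
Let $F$ be a set of at most $k$ edges. Deleting $F$ leaves at least $L-k$ rows and at least one column intact. So one component $C_F$ of the remaining undirected graph contains more than half of the vertices. Let
\[
Z_F=\{z:\ \partial z=\mathbf{1}_{v_0}-\mathbf{1}_u\text{ for some }u\in C_F\}.
\]
A unit flow along a path shows that $Z_F$ is nonempty. If $F'\subseteq F$, then $C_F\subseteq C_{F'}$, and so $Z_F\subseteq Z_{F'}$. Take $z,z'\in Z_F$, with vertices $u,u'$. A path in $C_F$ gives a vector $z''$ that vanishes on $F$ and has $\partial z''=\mathbf{1}_{u'}-\mathbf{1}_u$. Then $z-z'-z''$ lies in $G$ and agrees with $z-z'$ on $F$.

For a $k$-tuple $\as$ whose entries lie over the edge set $F$, map the orbit $G\as$ to $G(\as+z)$, for any $z\in Z_F$. We have just shown that the choice of $z$ is irrelevant. The map is a bijection that preserves orbit sizes, since translations commute. It commutes with the operations, since $Z_F\subseteq Z_{F'}$ for $F'\subseteq F$.

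It also takes colors in $A_0$ to the same colors in $A_1$. This is clear for equality, $\preceq$ and $\pred{Next}$. An atom of $\Rp$ can hold only if its arguments lie over the four edges at some vertex $v$. Deleting $F$ then isolates $v$, so $v\notin C_F$ and $\partial z(v)=\mathbf{1}_{v_0}(v)$. Translation by $z$ therefore turns the equation of $A_0$ at $v$ into that of $A_1$. We have obtained an isomorphism $A_0^{(k)}/G\cong A_1^{(k)}/G$ that preserves multiplicities.

\item[Compare the Counts]
Suppose that $Q$ is eliminable, and that the ring generated by the weights has a homomorphism to a field of characteristic $p$. Take $k=3\kappa$ as before. The group $G$ permutes the terms of Equation~\ref{e:point} for $A_b$ and preserves their weights. Nontrivial orbits have size divisible by $p$. By (M3), $Q(A_b)$ equals, in that field, the total weight of the models over $A_b^{(k)}/G$. By (M1) and (M2), this total is the same for both values of $b$. Hence $Q(A_0)=Q(A_1)$.

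For weights in $\ZZ[1/N]$, this applies to every $p\nmid N$. For arbitrary weights it applies to some $p$, because every nonzero finitely generated commutative ring has a finite field as a quotient. It remains to check that our quantifiers separate $A_0$ from $A_1$.

\item[Separate the Structures]
The function $f(e,a)=a$ shows that $A_0\in\Lin_p$. A solution in $A_1$ would have the form $f(e,a)=a+z_e$ with $\partial z=-\mathbf{1}_{v_0}$, which contradicts $\sum_v\partial z(v)=0$. This proves the claims about $\Lin_p$ and $\Lin$.

Write $\sim$ for the equivalence relation of $\preceq$. Let $\theta$ say that $\pred{S}$ contains exactly one representative of each class, and that replacing the entries of a tuple in $\Rp$ by their representatives gives a tuple in $\Rp$. In $A_0$, the set $E\times\{0\}$ satisfies $\theta$. In $A_1$, such a set would give a vector $z$ with $\partial z=\mathbf{1}_{v_0}$, which is impossible. So the class defined by $\exists\pred{S},\,\theta$ is not eliminable.

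Finally, apply the Henkin quantifier, over 4-tuples $\xs,\ys,\xs',\ys'$, to
\[
\bigwedge_i x'_i\sim x_i\ \land\ \bigwedge_{i,j}\bigl(x_i\sim y_j\Rightarrow x'_i=y'_j\bigr)\ \land\ \bigl(\Rp(\xs)\Rightarrow\Rp(\xs')\bigr).
\]
The first two conjuncts say that the functions $\xs\mapsto\xs'$ and $\ys\mapsto\ys'$ replace each entry by one fixed representative of its class. On $A_0$ and $A_1$, the resulting sentence is thus equivalent to $\exists\pred{S},\,\theta$. The class that it defines separates the two structures, and so is not eliminable. By Theorem~\ref{thm:main}(c), the Henkin quantifier is not eliminable either.\hfill$\square$
\end{description}

{\small
\begin{thebibliography}{99}

\bibitem[Abiteboul and Vianu(1991)]{AV91}
Abiteboul, S., and Vianu, V. 1991. Generic computation and its complexity. In \emph{Proceedings of STOC}.

\bibitem[Arvind and Kurur(2006)]{AK06}
Arvind, V., and Kurur, P.~P. 2006. Graph isomorphism is in SPP. \emph{Information and Computation} 204(5).

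\bibitem[Babai and Luks(1983)]{BL83}
Babai, L., and Luks, E.~M. 1983. Canonical labeling of graphs. In \emph{Proceedings of STOC}.

\bibitem[Beame et~al.(2015)]{BVGS15}
Beame, P.; Van~den Broeck, G.; Gribkoff, E.; and Suciu, D. 2015. Symmetric weighted first-order model counting. In \emph{Proceedings of PODS}.

\bibitem[Beigel and Tarui(1994)]{BT94}
Beigel, R., and Tarui, J. 1994. On ACC. \emph{Computational Complexity} 4.

\bibitem[Blass et~al.(2002)]{BGS02}
Blass, A.; Gurevich, Y.; and Shelah, S. 2002. On polynomial time computation over unordered structures. \emph{Journal of Symbolic Logic} 67(3).

\bibitem[Blatter and Specker(1984)]{BS84}
Blatter, C., and Specker, E. 1984. Recurrence relations for the number of labeled structures on a finite set. In \emph{Logic and Machines}, LNCS 171.

\bibitem[Cai et~al.(1992)]{CFI92}
Cai, J.-Y.; F\"urer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12(4).

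\bibitem[Dawar et~al.(1995)]{DHK95}
Dawar, A.; Hella, L.; and Kolaitis, P.~G. 1995. Implicit definability and infinitary logic in finite model theory. In \emph{Proceedings of ICALP}.

\bibitem[Faben and Jerrum(2015)]{FJ15}
Faben, J., and Jerrum, M. 2015. The complexity of parity graph homomorphism: An initial investigation. \emph{Theory of Computing} 11.

\bibitem[Fenner et~al.(1994)]{FFK94}
Fenner, S.~A.; Fortnow, L.~J.; and Kurtz, S.~A. 1994. Gap-definable counting classes. \emph{Journal of Computer and System Sciences} 48(1).

\bibitem[Goenka and Thakkar(2026)]{GT26}
Goenka, V., and Thakkar, A. 2026. Two primes suffice for definable graph canonisation. arXiv:2611.29358.

\bibitem[Gr\"adel and Pakusa(2019)]{GP19}
Gr\"adel, E., and Pakusa, W. 2019. Rank logic is dead, long live rank logic! \emph{Journal of Symbolic Logic} 84(1).

\bibitem[Kantor(1985)]{Kantor85}
Kantor, W.~M. 1985. Polynomial-time algorithms for finding elements of prime order and Sylow subgroups. \emph{Journal of Algorithms} 6(4).

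\bibitem[Kolaitis(1990)]{Kolaitis90}
Kolaitis, P.~G. 1990. Implicit definability on finite structures and unambiguous computations. In \emph{Proceedings of LICS}.

\bibitem[Kuang et~al.(2024)]{Kuang24}
Kuang, Q.; Ku\v{z}elka, O.; Wang, Y.; and Wang, Y. 2024. Bridging weighted first order model counting and graph polynomials. arXiv:2407.11877.

\bibitem[Ku\v{z}elka(2021)]{Kuzelka21}
Ku\v{z}elka, O. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{Journal of Artificial Intelligence Research} 70.

\bibitem[Lindstr\"om(1966)]{Lindstrom66}
Lindstr\"om, P. 1966. First order predicate logic with generalized quantifiers. \emph{Theoria} 32.

\bibitem[Mathon(1979)]{Mathon79}
Mathon, R. 1979. A note on the graph isomorphism counting problem. \emph{Information Processing Letters} 8(3).

\bibitem[Peyerimhoff et~al.(2021)]{PRSSV21}
Peyerimhoff, N.; Roth, M.; Schmitt, J.; Stix, J.; and Vdovina, A. 2021. Parameterized (modular) counting and Cayley graph expanders. arXiv:2104.14596.

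\bibitem[Saluja et~al.(1995)]{SST95}
Saluja, S.; Subrahmanyam, K.~V.; and Thakur, M.~N. 1995. Descriptive complexity of \#P functions. \emph{Journal of Computer and System Sciences} 50(3).

\bibitem[Sun et~al.(2026)]{Sun26}
Sun, S.; Klipfel, A.; Ku\v{z}elka, O.; Wang, Y.; and Chang, Y. 2026. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391.

\bibitem[Toda(1991)]{Toda91}
Toda, S. 1991. PP is as hard as the polynomial-time hierarchy. \emph{SIAM Journal on Computing} 20(5).

\bibitem[Van~den Broeck et~al.(2014)]{VMD14}
Van~den Broeck, G.; Meert, W.; and Darwiche, A. 2014. Skolemization for weighted first-order model counting. In \emph{Proceedings of KR}. arXiv:1312.5378.

\end{thebibliography}
}

\end{document}
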